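# The Exact Range of Verifiable Bounds on the Gradient Approximation Error for Binary Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far one can verify the error of a gradient obtained by Gibbs sampling in a binary pairwise Markov network with $p$ variables and $m$ parameters. Geng, Kuang, Liu, Wright and Page gave a verifiable bound that decays below the Dobrushin threshold. For models that exceed the threshold by $\epsilon$, we give a verifiable bound that falls to $O(\sqrt{m\epsilon})$ after $1/\epsilon$ sweeps and decays geometrically after $\mathrm{poly}(p)e^{O(p\epsilon^2)}$ sweeps. Under Gap-ETH, both the level $\sqrt{m\epsilon}$ and the exponent $p\epsilon^2$ are optimal up to constants, even for bounds that need only be useful on rapidly mixing models. The cost of verification is then $e^{\Theta(p\epsilon^2)}$ up to polynomial factors. In particular, the gradient error can be controlled in polynomial time exactly when $\epsilon=O(\sqrt{\log p/p})$.

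## 1 INTRODUCTION

The structure of a discrete Markov random field is often learned by $l_1$-regularized maximum likelihood. The gradient of the likelihood is an expectation under the model, and stochastic proximal gradient (SPG) approximates it by $\tau$ sweeps of Gibbs sampling. Building on Mitliagkas and Mackey (2017), Geng et al. (2020) bound the resulting bias by a quantity that can be computed in each iteration. Their TAY strategy increases $\tau$ until this *verifiable* bound is small. The bound is guaranteed to decay when a Dobrushin influence matrix has spectral norm less than one.

In this paper, we determine what any verifiable bound can achieve past that threshold, at every distance $\epsilon$ from it. The bound may inspect all parameters, run Markov chains, or do any other computation.

Three lines of earlier work are closest to ours.

- Bhatnagar et al. (2011) prove that convergence diagnosis is hard for Markov chains specified by arbitrary circuits.
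- Approximate inference in spin systems is hard beyond uniqueness (Sly and Sun, 2014). For Ising models with a positive semidefinite interaction matrix, Chen et al. (2025) prove polynomial mixing at norm $1+O(p^{-1/2})$. Galanis et al. (2026) prove that approximate counting is NP-hard at norm $1+p^{-1/2+\Omega(1)}$. These hardness results make no promise of rapid mixing, and they leave a gap in the width of the window.
- Pei (2026) proves a mixing bound $\mathrm{poly}(p)e^{O(p\epsilon^2)}$ for zero-field ferromagnets, with $\epsilon$ measured from the tree threshold.

Our main contribution is a lower bound that is tight in the exponent throughout the range $\sqrt{\log p/p}\lesssim\epsilon\le1$ (Section 4.2). It comes from a reduction that encodes an instance of size $\Theta(p\epsilon^2)$ in the choice between rapid mixing and a persistent gradient error. We match it with an upper bound for arbitrary signs and fields (Section 4.1). Section 5 sketches the proofs, and Section 6 gives the consequences for TAY. Complete proofs are in the Supplements.

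## 2 BACKGROUND

### 2.1 Gradient Approximation

A binary pairwise Markov network (BPMN) is a distribution $\mathrm P_\theta(\mathbf X)\propto\exp(\theta^\top\psi(\mathbf X))$ on $\{0,1\}^p$. The feature vector $\psi(\mathbf X)=(X_iX_j)_{i\le j}$ has $m=p(p+1)/2$ components.

A *sweep* resamples $X_1,\dots,X_p$ in order from their conditional distributions. Let $\mathrm P_\tau(\cdot\mid\tilde{\mathbf x}_0)$ be the law after $\tau$ sweeps from $\tilde{\mathbf x}_0$. For any number of independent chains, the expected gradient approximation error of SPG has norm
$$
\mathrm{err}(\tau)=\big\|\mathbb E_{\mathrm P_\tau(\cdot\mid\tilde{\mathbf x}_0)}\psi-\mathbb E_\theta\psi\big\|_2\le\sqrt m\,\|\mathrm P_\tau(\cdot\mid\tilde{\mathbf x}_0)-\mathrm P_\theta\|_{\rm TV}.
$$

### 2.2 The Dobrushin Threshold

Geng et al. prove $\mathrm{err}(\tau)\le2\sqrt m\,\mathscr G(\mathbf B^\tau)$. Here $\mathscr G$ sums the entries of a matrix, and $\mathbf B$ is built from an influence bound $\mathbf U$. The right side tends to zero when $\|\mathbf U\|_2<1$.

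In the spins $\sigma=2\mathbf X-\mathbf 1$, the model is proportional to $\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$, where $J$ is symmetric with zero diagonal and $J_{ij}=\theta_{ij}/4$ for $i<j$. Put $\bar U_{ij}=|J_{ij}|$ and define the *width*
$$
w(\theta)=\|\bar U\|_2 .
$$
The logistic function is $1/4$-Lipschitz, so $\|\mathbf U\|_2\le w(\theta)$. Our lower bounds therefore also hold with $\|\mathbf U\|_2$ in place of the width. For upper bounds some such replacement is necessary: two strongly tied variables have $\|\mathbf U\|_2<1$ and can mix arbitrarily slowly.

### 2.3 Complexity Assumptions

There are constants $d_0$ and $0<\alpha_0<\alpha_1<1$ for which the following problem is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

**Gap Independent Set.** Given a graph $G$ with $n$ vertices and maximum degree at most $d_0$, distinguish $\alpha(G)\le\alpha_0n$ from $\alpha(G)\ge\alpha_1n$, where $\alpha(G)$ is the independence number.

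Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The standard reduction to Gap Independent Set has linear size. So, for suitable constants, Gap-ETH excludes time $2^{o(n)}$ for that problem too. We fix such constants throughout.

## 3 MOTIVATION

Slowly mixing examples do not by themselves limit verifiable bounds. A bound is computed from the model at hand, so it could be large on slow models and small on fast ones. Hardness of inference does not settle the question either, because inference is easy on a rapidly mixing model. What TAY needs is to recognize that the samples it has are good.

We use the following broad definition.

**Definition 1.** A *verifiable bound* is a possibly randomized algorithm that takes $(\theta,\tilde{\mathbf x}_0,\tau)$, with $\tau$ in binary, and outputs a number that is at least $\mathrm{err}(\tau)$ with probability at least $2/3$.

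We ask how small such a bound can be at width $1+\epsilon$, and how much time it takes to make it smaller. The bound only has to be valid on models of that width.

## 4 MAIN RESULTS

### 4.1 An Upper Bound

**Theorem 1.** Let $0\le\epsilon\le1$ and $w(\theta)\le1+\epsilon$. Put $\tau^*=2p^3\exp\big(42(1+\epsilon\sqrt p)^2\big)$. For every $\tilde{\mathbf x}_0$ and every $\tau\ge1$,
$$
\mathrm{err}(\tau)\le\sqrt m\,\min\Big\{\sqrt{12\epsilon+6/\tau},\ \exp\Big(4p-\frac{\tau-1}{\tau^*}\Big)\Big\}.
$$

This bound needs only an upper estimate of one spectral norm. It has a plateau of height $O(\sqrt{m\epsilon})$, which begins after $1/\epsilon$ sweeps and ends after $\mathrm{poly}(p)e^{O(p\epsilon^2)}$ sweeps.

### 4.2 A Matching Lower Bound

The next theorem is unconditional. It shows that the presence of this plateau can encode Gap Independent Set on $\Theta(p\epsilon^2)$ vertices.

**Theorem 2.** There are constants $c_0,C_0>0$ with the following property. Let $G$ be an $n$-vertex instance of Gap Independent Set. Let $p\ge2$ and a rational $\epsilon\in(0,1]$ satisfy
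$$
p\epsilon^2\ge C_0(n+\log p).
$$
In time $\mathrm{poly}(p)$ one can construct a rational BPMN $\theta$ on $p$ variables with $w(\theta)\le1+\epsilon$, and a state $\tilde{\mathbf x}_0$, such that the following hold.

**(a)** If $\alpha(G)\le\alpha_0n$, then for every initial state $\mathbf x$ and every $\tau$,
$$
\|\mathrm P_\tau(\cdot\mid\mathbf x)-\mathrm P_\theta\|_{\rm TV}\le p\,e^{-c_0\epsilon\tau}.\tag{1}
$$

**(b)** If $\alpha(G)\ge\alpha_1n$, then from $\tilde{\mathbf x}_0$,
$$
\mathrm{err}(\tau)\ge c_0\sqrt{m\epsilon}\qquad\text{for all }1\le\tau\le e^{c_0p\epsilon^2}.
$$

The network is bipartite, its maximum degree is $O(p/n)$, and every row sum of $\bar U$ is at most $1+\epsilon$.

Inequality (1) has the same form as Dobrushin's guarantee for row sums $1-\epsilon$. Part (b) matches the plateau of Theorem 1 in its height and in the logarithm of its length.

## 5 PROOF SKETCH OF MAIN RESULTS

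### 5.1 Keeping the Nonlinearity

Dobrushin's argument bounds the vector $d$ of disagreement probabilities by $\bar Ud$. We keep the sharper bound $\tanh(\bar Ud)$. Its cubic term gives the plateau. With a small probing field, it also bounds the norm of the spin covariance by $O(\sqrt p+p\epsilon)$. Stochastic localization (Eldan et al., 2022; Chen and Eldan, 2022) converts this into a mixing bound. This is the route taken by Pei (2026), with a coupling in place of ferromagnetic correlation inequalities.

### 5.2 Hiding a Phase

A nearly critical block of about $\epsilon^{-2}$ spins behaves like one real variable with a quartic potential (Simon and Griffiths, 1973). Galanis et al. (2026) also use nearly critical blocks as gadgets. We assign two blocks per layer to each vertex $a$, and obtain variables $x_a,y_a$ with potential approximately
$$
\frac\eta2\|x\|_2^2+\frac1{12}\sum_a(x_a^2-6y_a)^2+\frac\gamma2y^\top Sy .
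$$
The middle term makes $y$ essentially nonnegative, as in the substitution $y=x^2$ of Murty and Kabadi (1987). The matrix $S$ comes from the Motzkin–Straus theorem. If $\alpha(G)$ is small, the mean dynamics pulls every state toward the origin. If $\alpha(G)$ is large, the origin still traps the sampler, but a deeper well holds almost all the probability.

The main difficulty is (a). A tight exponent permits only $O(\epsilon^{-2})$ spins per block, so the noise in a block does not vanish as $n$ grows. We cannot keep all blocks near the origin at once. Instead, we show that excursions occupy a small fraction of every large connected set in space and time. We then couple two chains using a concave cost, in the spirit of Eberle (2016).

## 6 STRUCTURE LEARNING

TAY stops sampling when its bound falls below a tolerance. Theorems 1 and 2 determine when any such rule can be efficient.

Let $\epsilon=\epsilon(p)\in(0,1]$ be nonincreasing and computable in time $\mathrm{poly}(p)$. We consider models of width at most $1+\epsilon$ with descriptions of length $\mathrm{poly}(p)$.

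Call a verifiable bound *informative* if there is a schedule $1\le\tau(p)\le e^{c_0p\epsilon^2}$, computable in time $\mathrm{poly}(p)$, with the following property. For large $p$, on every input whose model satisfies (1), its output at $\tau(p)$ is less than $c_0\sqrt{m\epsilon}$ with probability at least $2/3$. This asks only for a constant-factor improvement on the plateau, and only on rapidly mixing models.

**Theorem 3.**

**(a)** For every tolerance $\zeta\in(0,1)$, $\mathrm{err}(\tau)$ can be estimated within $\zeta$ in randomized time $\mathrm{poly}(p,1/\zeta,\log\tau)\,e^{O(p\epsilon^2)}$. Moreover, Theorem 1 certifies $\mathrm{err}(\tau)\le\zeta$ after $\mathrm{poly}(p)\log(2/\zeta)\,e^{O(p\epsilon^2)}$ sweeps. Both costs are polynomial if $\epsilon=O(\sqrt{\log p/p})$.

**(b)** Suppose $\epsilon/\sqrt{\log p/p}\to\infty$. Under Gap-ETH, no informative verifiable bound runs in time $e^{o(p\epsilon^2)}$. In particular, none runs in polynomial time.

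**(c)** If $\epsilon\ge p^{-1/2+\Omega(1)}$, no informative verifiable bound runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Thus replacing $2\sqrt m\,\mathscr G(\mathbf B^\tau)$ by its minimum with Theorem 1 extends polynomial-time error control to width $1+O(\sqrt{\log p/p})$. Under Gap-ETH, no other replacement extends it further.

## 7 CONCLUSION

We have determined, up to constants, the range, the accuracy and the exponential cost of verifiable gradient error bounds beyond the Dobrushin threshold. Theorems 1 and 2 are unconditional, while the running time lower bounds use the stated assumptions. The results concern worst-case inputs to the gradient oracle. They do not say how often a particular run of SPG visits such inputs.

# Supplements

## A Proofs

### A.1 Proof of Theorem 1

Two spins with local fields $a+b$ and $a-b$ can be coupled to disagree with probability
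$$
\tfrac12|\tanh(a+b)-\tanh(a-b)|=\frac{\sinh2|b|}{\cosh2a+\cosh2b}\le\tanh|b|.\tag{2}
$$

**The first bound.** Couple the sampler with a stationary copy using (2). Define $d^0=\mathbf 1$ and $d^{\tau+1}=\tanh(\bar Ud^\tau)$, a coordinatewise nonincreasing sequence. By Jensen's inequality and induction over updates, spin $i$ disagrees after $\tau$ sweeps with probability at most $d_i^\tau$. Hence
$$
\mathrm{err}(\tau)^2\le\sum_i(d_i^\tau)^2+\sum_{i<j}(d_i^\tau+d_j^\tau)^2\le\frac{4m}{Y_\tau},\qquad Y_\tau=\frac p{\|d^\tau\|_2^2}.
$$

From $\sinh z/z\le e^{z^2/6}$ we get $1/\sinh^2z\ge1/z^2-1/3$. Equivalently, $\tanh^2z\le z^2/(1+2z^2/3)$. The right side is increasing and concave in $z^2$, so $Y_{\tau+1}\ge(1+\epsilon)^{-2}Y_\tau+2/3$. Therefore
$$
Y_\tau\ge\frac23\int_0^\tau e^{-2\epsilon z}\,dz\ge\frac{2\tau}{3(1+2\epsilon\tau)},
$$
which gives the first bound.

**Lemma 1.** For arbitrary fields, $\|\mathrm{Cov}(\sigma)\|_2\le1/(1-w)$ if the width is at most $w<1$. If the width is at most $1+\epsilon$, then $\|\mathrm{Cov}(\sigma)\|_2\le21(p\epsilon+\sqrt p)$.

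*Proof.* Fix a unit vector $v$ and put $Z=v^\top\sigma$. Couple the random-scan samplers with fields $h\pm tv$ by (2), and take a stationary law of the coupled chain. Its marginals are the two Gibbs distributions. Its disagreement probabilities satisfy $d_i\le\tanh((\bar Ud)_i+t|v_i|)$.

Apply $\operatorname{artanh}z\ge z+z^3/3$, multiply by $d_i$ and sum. For width at most $w$, this gives
$$
\|d\|_2^2+\frac{\|d\|_2^4}{3p}\le w\|d\|_2^2+t\|d\|_2.\tag{3}
$$
Let $\Lambda(t)=\log(\mathbb Ee^{tZ}\,\mathbb Ee^{-tZ})$. Its derivative is the difference of the two tilted means of $Z$, so $\Lambda'(t)\le2\|d\|_2$. With an independent copy $Z'$, we also have $e^{\Lambda(t)}=\mathbb E\cosh t(Z-Z')\ge1+t^2\mathrm{Var}Z$.

If $w<1$, then (3) gives $\Lambda(t)\le t^2/(1-w)$, and we let $t\to0$. If $w=1+\epsilon$, put $R^2=3p\epsilon+\sqrt{3p}$. For $t\le1/R$, (3) forces $\|d\|_2\le R$. Thus $\Lambda(1/R)\le2$ and $\mathrm{Var}Z\le7R^2$. ∎

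**The second bound.** We use the following localization estimate (Chen and Eldan, 2022). Let $\tilde J\succeq0$. Suppose that for all $h$ and $z\in[0,1]$, the measure proportional to $\exp(\frac z2\sigma^\top\tilde J\sigma+h^\top\sigma)$ has covariance norm at most $c(z)$. Then at $z=1$, for all $f$,
$$
\mathrm{Var}f\le A\sum_i\mathbb E\,\mathrm{Var}(f\mid\sigma_{-i}),\qquad A=\exp\Big(\|\tilde J\|_2\int_0^1c(z)\,dz\Big).
$$
(Along stochastic localization, the expected variance decays at relative rate at most $\|\tilde J\|_2c(z)$. The final measure is a product, and the sum on the right is concave in the measure.)

Take $\tilde J=J+(1+\epsilon)\mathbf I$. Splitting the integral at width $1-p^{-1/2}$, Lemma 1 gives
$$
\log A\le\log p+42(1+\epsilon\sqrt p)^2 .
$$

Let $P_i$ be the orthogonal projection $\mathbb E[\,\cdot\mid\sigma_{-i}]$ in $L^2(\mathrm P_\theta)$. For centered $f=f_0$, put $f_i=P_if_{i-1}$. Then
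$$
\|f-P_if\|^2\le\|f-f_i\|^2\le p\sum_j\|f_j-f_{j-1}\|^2=p(\|f\|^2-\|f_p\|^2).
$$
So a sweep, in any order, contracts centered functions by a factor $(1-1/(Ap^2))^{1/2}\le e^{-1/\tau^*}$.

Any conditional probability of $\sigma_i$ given other spins is within a factor $\exp(2\sum_j\bar U_{ij})$ of its value at $J=0$. Since $\sum_{ij}\bar U_{ij}\le2p$, the law after one sweep has density at most $e^{8p}$ relative to $\mathrm P_\theta$. Its $L^2$ norm is thus at most $e^{4p}$, and the second bound follows. ∎

### A.2 The Construction for Theorem 2

Decreasing $\epsilon$ by a bounded factor affects only $c_0$ and $C_0$. We may therefore assume that $\epsilon$ is a power of $1/4$ below a small constant, and aim for row sums at most $1+7\epsilon$. Put
$$
N=\lfloor p/(4n)\rfloor,\qquad K=N\epsilon^2\ge p\epsilon^2/(8n).
$$
By the choice of $C_0$, both $K$ and $p$ exceed any required constant. The constants $c,C>0$ below do not depend on $G,n,p,\epsilon$.

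**The matrix $S$.** Let $A_G$ be the adjacency matrix of $G$, and put $\zeta_0=(\alpha_1-\alpha_0)/4$. Let $H$ be a symmetric stochastic matrix with boundedly many nonzero entries per row and $\|H-\mathbf{11}^\top/n\|_2\le\zeta_0$. A fixed power of an explicit expander provides one (Dinur, 2007). Define
$$
S=\frac{\frac{\alpha_0+\alpha_1}2(\mathbf I+A_G)-H}{d_0+2},\qquad\kappa=\frac{\zeta_0}{d_0+2}\le\frac18 .
$$
The absolute row sums of $S$ are at most one. Write $a\sim b$ if $a=b$ or $S_{ab}\ne0$. This relation has bounded degree.

**Lemma 2.** Let $z\in\mathbb R^n$ be nonnegative.

1. If the support of $z$ contains no independent set larger than $\alpha_0n$, then $z^\top Sz\ge\kappa\|z\|_2^2$.
2. In all cases, $z^\top Sz\ge\kappa\|z\|_2^2-(\mathbf 1^\top z)^2/n$.
3. If $z$ is the indicator of an independent set of size at least $\alpha_1n$, then $z^\top Sz\le-\kappa\|z\|_2^2$.
4. For every $z'\in\mathbb R^n$, $(z+z')^\top S(z+z')\ge z^\top Sz-\frac\kappa2\|z\|_2^2-\frac3\kappa\|z'\|_2^2$.

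*Proof.* We have $|z^\top Hz-(\mathbf 1^\top z)^2/n|\le\zeta_0\|z\|_2^2$, which gives 2 and 3. The theorem of Motzkin and Straus (1965) states that $(\mathbf 1^\top z)^2\le\alpha\,z^\top(\mathbf I+A_G)z$, where $\alpha$ is the independence number of the support. This gives 1. Part 4 follows from $\|S\|_2\le1$ and Young's inequality. ∎

Fix
$$
\gamma=\frac\kappa{12},\quad y_0=\frac{\gamma\kappa}{18},\quad\eta=y_0^2,\quad g=\frac{\epsilon\eta}8,\quad\omega=1+\epsilon(1-\eta).
$$
Note that $(1-\epsilon)\omega\le1-8g$.

**Coordinates.** A vector $u\in\mathbb R^{2n}$ is indexed by *blocks* $k=(a,\pm)$. We write $u_{a,\pm}=y_a\pm x_a$ and identify $u$ with $(x,y)$. Define
$$
\langle u,u'\rangle=x^\top x'+2y^\top y',\qquad\|u\|^2=\langle u,u\rangle,
$$
$$
|u_a|=\max(|x_a|,|y_a|)=\tfrac12(|u_{a,+}|+|u_{a,-}|).
$$
We write $\|u\|_R$ for the norm restricted to a vertex set $R$, and $\|u_a\|$ when $R=\{a\}$. The Euclidean norm in block coordinates satisfies $\frac12\|u\|_2^2\le\|u\|^2\le\|u\|_2^2$.

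Let
$$
Q(x,y)=\big((1-\eta)x,\,-5y-\gamma Sy\big),\qquad W=\mathbf I+\epsilon Q .
$$
In block coordinates, $Q$ is symmetric with absolute row sums at most 7, so $W\succeq0$. For $\langle\cdot,\cdot\rangle$, it is self-adjoint with norm at most 6.

**The network.** There are two layers, each with $2n$ blocks of $N$ spins. The fewer than $4n$ remaining variables are independent fair coins. The first layer is scanned before the second. If $s,s'\in[-1,1]^{2n}$ are the block averages of the two layers, the weight of a configuration is
$$
\exp\big(N[s^\top Ws'+h^\top(s+s')]\big),\qquad h=\operatorname{artanh}(s^*)-Ws^*,\quad s^*=-\sqrt\epsilon\,\mathbf 1 .
$$
The couplings between the layers are $W_{kl}/N$. This gives the claimed degree and row sums, and hence the width. In $\tilde{\mathbf x}_0$, every block average is within $1/N$ of $-\sqrt\epsilon$.

We analyze this model and output it with $h$ rounded to accuracy $2^{-p^2}$. Rounding changes the stationary law and each sweep by $O(p2^{-p^2})$ in total variation. This is negligible over the $e^{O(p)}$ sweeps that we analyze directly.

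**The block chain.** Rescale by $s=\sqrt\epsilon(u-\mathbf 1)$. Let $u_0$ describe the second layer of the initial state, and let $u_t$ describe the layer updated in the $t$-th half-sweep. This is a Markov chain of the form
$$
u_t=v_t+\xi_t,\qquad v_t=\Phi(u_{t-1}),
$$
where $\Phi$ is the rescaling of $s\mapsto\tanh(Ws+h)$. Given the past, the block coordinates of $\xi_t$ are independent, centered, rescaled binomials.

The map $\Phi$ is defined on all of $\mathbb R^{2n}$, and $\Phi(0)=0$. The value $\Phi(u)_a$ depends only on $u_b$ for $b\sim a$. Applying $\operatorname{artanh}$ shows that $v=\Phi(u)$ solves, blockwise,
$$
v+\epsilon\chi_\epsilon(v)=Wu,\qquad\chi_\epsilon(z)=\int_0^z\frac{(z'-1)^2}{1-\epsilon(z'-1)^2}\,dz'.\tag{4}
$$
The derivative of $v_k$ with respect to $(Wu)_k$ is $1-\epsilon(v_k-1)^2$. By the mean value theorem, there is a diagonal matrix $D$ with
$$
\begin{gathered}
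\Phi(u)-\Phi(u')=DW(u-u'),\\
0\le D_k\le\min\big\{1,\ 1-\epsilon+2\epsilon\max(|\Phi_k(u)|,|\Phi_k(u')|)\big\}.
\end{gathered}\tag{5}
$$

### A.3 Drift and Noise

Put $r_0^2=\alpha_0\eta^2/4$.

**Lemma 3.** If $\alpha(G)\le\alpha_0n$, or if $\|u\|^2\le r_0^2n$, then $\|\Phi(u)\|\le(1-2g)\|u\|$.

*Proof.* Let $v=\Phi(u)=(x,y)$. Expanding $\chi_0(z)=z-z^2+z^3/3$ gives
$$
\langle v,\chi_0(v)-Qv\rangle=\eta\|x\|_2^2+2\gamma y^\top Sy+\sum_aR(x_a,y_a),
$$
where
$$
R(x,y)=\tfrac13\big(x^2-6y+\tfrac12y^2\big)^2+\tfrac83x^2y^2+\tfrac7{12}y^4\ge0 .
$$
For scalars with $y\le\eta$, we have $R(x,y)+\eta x^2/2\ge y^2$. Indeed, the first square suffices if $y\le0$ or $x^2\le2y$. Otherwise $\eta x^2/2\ge\eta y\ge y^2$.

Split $y=z+z'$, where $z$ keeps the entries greater than $\eta$. Lemma 2(1) applies to $z$ under either hypothesis. Under the second, (5) gives $\|v\|^2\le4\|u\|^2$, so $z$ has at most $\alpha_0n$ nonzero entries. With Lemma 2(4), we obtain
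$$
\langle v,\chi_0(v)-Qv\rangle\ge\tfrac\eta2\|x\|_2^2+\gamma\kappa\|z\|_2^2+\tfrac12\|z'\|_2^2\ge\tfrac\eta2\|v\|^2.\tag{6}
$$

Next let $\phi=\chi_\epsilon-\chi_0$. Then $\phi(0)=0$ and $\phi'(z)=e(|z-1|)$, where $e(z)=\epsilon z^4/(1-\epsilon z^2)$ is increasing on $[0,\epsilon^{-1/2})$. A vertex whose blocks have values $b_1,b_2$, with $|b_1|\ge|b_2|$, contributes
$$
\tfrac14\big[(3b_1+b_2)\phi(b_1)+(b_1+3b_2)\phi(b_2)\big]
$$
to $\langle v,\phi(v)\rangle$. If $|b_1|\le3$, this is at least $-C\epsilon(b_1^2+b_2^2)$.

If $|b_1|>3$, the contribution is nonnegative. The first product is at least $2|b_1||\phi(b_1)|$. The second is nonnegative unless $|b_2|<|b_1|/3$, and in that case it is at least $-|b_1||\phi(b_2)|$, where
$$
|\phi(b_2)|\le\int_0^{|b_2|+1}e\le\int_0^{|b_1|-1}e\le|\phi(b_1)| .
$$
So (6) holds for $\chi_\epsilon$, with $\eta/2-C\epsilon$ in place of $\eta/2$ in the final bound.

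Finally, take the inner product of (4) with $v$, and use $\langle Wv,u\rangle\le\frac12\|Wv\|^2+\frac12\|u\|^2$. This gives
$$
\|u\|^2\ge\|v\|^2+2\epsilon\langle v,\chi_\epsilon(v)-Qv\rangle-36\epsilon^2\|v\|^2\ge(1+8g-C\epsilon^2)\|v\|^2 .
$$
The lemma follows for small $\epsilon$. ∎

Put $\lambda=gN\epsilon/2=\eta K/16$. Let $\mathbb E_{t-1}$ denote expectation given the history up to time $t-1$.

**Lemma 4.** For every vertex set $R$ and every $z$ determined by that history,
$$
\mathbb E_{t-1}\exp\big(\lambda\|z+\xi_t\|_R^2\big)\le\exp\Big(2g|R|+\frac{\lambda\|z\|_R^2}{1-g}\Big).
$$

*Proof.* Hoeffding's lemma and $\|\cdot\|\le\|\cdot\|_2$ give $\mathbb E_{t-1}e^{\langle b,\xi_t\rangle}\le e^{\|b\|^2/(2N\epsilon)}$ for every $b$. Write $e^{\lambda\|u\|_R^2}=\mathbb E_Ze^{\sqrt{2\lambda}\langle Z,u\rangle}$, where $Z$ is a standard Gaussian for $\langle\cdot,\cdot\rangle$ on the $2|R|$ coordinates of $R$. The left side of the lemma is then at most
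$$
\mathbb E_Ze^{\sqrt{2\lambda}\langle Z,z\rangle+g\|Z\|^2/2}=(1-g)^{-|R|}e^{\lambda\|z\|_R^2/(1-g)}.\qquad∎
$$

### A.4 Proof of Theorem 2(b)

Let $c_1^2=\alpha_1y_0^3$, so that $r_0\le c_1/2$. Let $\bar y$ be the average of the coordinates $y_a$ over both layers. We show that the sampler keeps $\bar y\le c_1/2$, whereas $\mathrm P_\theta$ concentrates on $\bar y>c_1$.

**The sampler stays near the origin.** Let $\Omega_t$ be the event that $\|u_{t'}\|^2\le r_0^2n$ for all $t'<t$. Put $M_t=\mathbb E[e^{\lambda\|u_t\|^2};\Omega_t]$. Since $\|u_0\|^2\le2n/(N^2\epsilon)$, the chain starts in this ball and $M_0\le e^n$.

Lemmas 3 and 4 and Jensen's inequality give $M_t\le e^{2gn}M_{t-1}^{1-g}$. Hence $M_t\le e^{2n}$. The first exit from the ball therefore occurs at any given time with probability at most $e^{2n-\lambda r_0^2n}$. For a small $c$ and all $\tau\le e^{cKn}$, it follows that
$$
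\mathrm P_\tau(\bar y>c_1/2\mid\tilde{\mathbf x}_0)\le e^{-cKn}.\tag{7}
$$

**The free energy.** Define
$$
F_\epsilon(u)=\tfrac12\sum_k\int_0^{u_k}\chi_\epsilon-\tfrac14u^\top Qu .
$$
Then $F_\epsilon\ge F_0$, and $F_\epsilon\le F_0+C\epsilon n$ on $[-3,3]^{2n}$. Expansion gives
$$
F_0=\tfrac\eta2\|x\|_2^2+\tfrac\gamma2y^\top Sy+\tfrac1{12}\sum_a\Big[\big(x_a^2-6y_a+\tfrac13y_a^2\big)^2+\tfrac{16}3x_a^2y_a^2+\tfrac89y_a^4\Big].
$$

Let $\mathcal I$ be an independent set of size at least $\alpha_1n$, and let $\hat u=(\sqrt{6y_0}\,\mathbf 1_{\mathcal I},\,y_0\mathbf 1_{\mathcal I})$. On $\mathcal I$, the bracket equals $32y_0^3+y_0^4$. By Lemma 2(3),
$$
F_0(\hat u)\le(3-9+3)y_0^3|\mathcal I|\le-3c_1^2n .
$$
The partial derivatives of $F_0$ are bounded near $\hat u$. So there is a constant $c_2>0$ such that
$$
F_\epsilon(u)\le-2c_1^2n\qquad\text{whenever }\|u-\hat u\|_\infty\le c_2.\tag{8}
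$$

Now suppose $\mathbf 1^\top y\le c_1n$, and let $y_\pm$ be the positive and negative parts of $y$. Then $(\mathbf 1^\top y_+)^2/n\le2c_1^2n+2\|y_-\|_2^2$. The last term of $F_0$ is at least $3\|y_-\|_2^2$. Parts 2 and 4 of Lemma 2 yield
$$
F_\epsilon(u)\ge\tfrac\eta2\|x\|_2^2+\tfrac{\gamma\kappa}4\|y_+\|_2^2+2\|y_-\|_2^2-c_1^2n\ge\tfrac\eta2\|u\|^2-c_1^2n.\tag{9}
$$

**The stationary law.** Let $\iota(z)=\int_0^z\operatorname{artanh}$, and let
$$
b(z)=2^{-N}\binom N{N(1+z)/2}e^{N\iota(z)}.
$$
The probability of $(s,s')$ is proportional to $e^{-N\mathcal F(s,s')}\prod_kb(s_k)b(s_k')$, where
$$
\mathcal F(s,s')=\sum_k[\iota(s_k)+\iota(s_k')]-s^\top Ws'-h^\top(s+s')+\text{const}.
$$
Choose the constant so that $\mathcal F(s^*,s^*)=0$. Then $N\mathcal F(s,s)=4KF_\epsilon(u)$.

Put $\bar u=(u+u')/2$ and $d=(s-s')/2$. Since $\iota''\ge1$ and $W\succeq0$,
$$
N\mathcal F(s,s')\ge4KF_\epsilon(\bar u)+N\|d\|_2^2 .
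$$
If all entries of $s,s'$ lie in $[-\frac12,\frac12]$, the reverse inequality holds with $CN\|d\|_2^2$ as the last term.

Stirling's formula gives $cN^{-1/2}\le b\le1$ everywhere, and $b\le CN^{-1/2}$ on $[-\frac12,\frac12]$. If $|s_k|>\frac12$, then $\sqrt Ku_k^2\ge\sqrt N/16$. Hence $b(s_k)\le CN^{-1/2}e^{\sqrt Ku_k^2}$ always. Also,
$$
\sqrt K(\|u\|_2^2+\|u'\|_2^2)=2\sqrt K\|\bar u\|_2^2+2\sqrt N\|d\|_2^2 .
$$
By (9), for large $K$, each pair with $\bar y\le c_1$ has weight at most
$$
(C/N)^{2n}\exp\big(4Kc_1^2n-\|\bar u\|_2^2-N\|d\|_2^2/2\big).
$$
The entries of $\bar u$ and $d$ lie on grids of spacing $1/(N\sqrt\epsilon)$ and $1/N$, respectively. Summing, these pairs have total weight at most $(C\sqrt{N\epsilon})^{2n}e^{4Kc_1^2n}$.

On the other hand, at least $(cN\sqrt\epsilon\sqrt N)^{2n}$ pairs satisfy $\|u-\hat u\|_\infty\le c_2/2$ and $\|s-s'\|_\infty\le N^{-1/2}$. By (8), their total weight is at least $(c\sqrt{N\epsilon})^{2n}e^{8Kc_1^2n}$. Therefore
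$$
\mathrm P_\theta(\bar y\le c_1)\le C^ne^{-4Kc_1^2n}\le e^{-cKn}.\tag{10}
$$

**The gradient.** The average of the $4nN$ binary variables in the two layers is $\bar X=\frac12(1+\sqrt\epsilon(\bar y-1))$. For large $C_0$, we have $e^{-cKn}\le1/p\le\epsilon^2$. By (7) and (10), the expectations of $\bar X^2$ under the two laws differ by at least $c\sqrt\epsilon$.

The function $\bar X^2$ is a linear form in $\psi$ with coefficients at most $8/p^2$. Its coefficient vector thus has norm at most $8/\sqrt m$. By Cauchy–Schwarz, $\mathrm{err}(\tau)\ge c\sqrt{m\epsilon}$. Since $Kn\ge p\epsilon^2/8$, this proves (b). ∎

### A.5 Proof of Theorem 2(a)

Assume $\alpha(G)\le\alpha_0n$, so that Lemma 3 holds for all $u$.

#### A.5.1 Excursions Are Sparse

For $\rho\in\mathbb R_+^n$, let $\mathcal S_\rho$ soft-threshold $x_a$ and $y_a$ at level $\rho_a$. Thus $\|\mathcal S_\rho(u)_a\|$ is the distance from $u_a$ to the box $\{|\cdot|\le\rho_a\}$. Fix a constant $r>0$ that is sufficiently small compared with $\eta$.

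**Lemma 5.** Let $\rho\in[r,2r]^n$ and $z=\mathcal S_\rho(u)$. For every vertex $a$,
$$
\|\mathcal S_{(1-g)\rho}(\Phi(u))_a\|\le(1+g)\|\Phi(z)_a\| .
$$

*Proof.* Put $e=u-z$, so $|e_b|\le\rho_b\le2\rho_a$ for all $b$. The definition of $W$ gives $|(We)_a|\le\omega\rho_a$. In particular, both block entries of $(We)_a$ have magnitude at most $8r$.

The norm $|\cdot|$ is monotone in the magnitudes of the block entries. So (5) gives
$$
\begin{aligned}
|(\Phi(u)-\Phi(z))_a|&\le\big(1-\epsilon+16\epsilon r+C\epsilon\|\Phi(z)_a\|\big)\omega\rho_a\\
&\le(1-g)\rho_a+C\epsilon r\|\Phi(z)_a\|,
\end{aligned}
$$
with an absolute constant $C$. The distance from $\Phi(u)_a$ to the box of radius $(1-g)\rho_a$ is therefore at most $(1+C\epsilon r)\|\Phi(z)_a\|$. For small $r$, we have $C\epsilon r\le g$. ∎

Let $L=\lceil1/g\rceil$, $\ell=\lceil8\log p\rceil$ and $T=3\ell L$. Divide time into windows $T_j=\{(j-1)L+1,\dots,jL\}$ for $1\le j\le3\ell$.

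A *cell* is a pair $(a,j)$, and $j$ is its *index*. Cells $(a,j)$ and $(b,j')$ are adjacent if $a\sim b$ and $|j-j'|\le2$. This graph has bounded degree and at most $p^2$ cells. A cell $(a,j)$ is *bad* if $|u_{t,a}|>2r$ for some $t\in T_j$.

**Lemma 6.** Fix $\beta\in(0,1)$ and let $K$ be sufficiently large. From any initial state, the following holds with probability at least $1-1/p$. Every connected set $\Gamma$ of at least $\ell$ cells, all of index greater than $\ell$, contains at most $\beta|\Gamma|$ bad cells.

*Proof. Step 1: a noise estimate for fixed sets.* Fix deterministic sets of cells $\mathcal B\subseteq\mathcal C$, where $\mathcal B$ contains no pair $(a,j),(a,j+1)$.

For $(a,j)\in\mathcal B$, let $t^*$ be the first $t\in T_j$ with $|u_{t,a}|>2r$, or $jL$ if there is none. Set
$$
\rho_{t,a}=\max\{r,\ 2r(1-g)^{t-(j-2)L}\}\qquad\text{for }(j-2)L<t\le t^*.
$$
These time intervals are disjoint at each vertex. Elsewhere set $\rho_{t,a}=2r$. Let $\rho^+$ agree with $\rho$, except that $\rho^+_{t^*,a}=2r$ for each cell of $\mathcal B$.

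The vector $\rho_t$ is determined by the history up to time $t-1$. Moreover, $\rho_{t^*,a}=r$ and $\rho_t\ge(1-g)\rho^+_{t-1}$.

For $t\in T_j$, let $R_t$ be the set of vertices $a$ with $(a,j)\in\mathcal C$ or $(a,j+1)\in\mathcal C$. Outside $R_t$, both thresholds equal $2r$. For $1\le t_0<T$, define
$$
Y_{t_0}(\mathcal B,\mathcal C)=\sum_{t=t_0+1}^T\Big(\|\mathcal S_{\rho_t}(u_t)\|_{R_t}^2-\frac{\|\mathcal S_{\rho_t}(v_t)\|_{R_t}^2}{1-g}\Big).
$$
Since $\|\mathcal S_\rho(v+\xi)\|_R\le\|\mathcal S_\rho(v)+\xi\|_R$, repeated use of Lemma 4 gives
$$
\mathbb Ee^{\lambda Y_{t_0}}\le e^{4gL|\mathcal C|}\le e^{8|\mathcal C|}.
$$

There are at most $p^2C^i$ connected sets of $i$ cells, and each contains at most $3^i$ pairs $\mathcal B\subseteq\mathcal C$. Also, $T\le p^2$ and $\lambda=\eta K/16$. For large $K$, Markov's inequality and a union bound show that with probability at least $1-1/p$,
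$$
Y_{t_0}(\mathcal B,\mathcal C)\le\frac{\beta r^2}{12}|\Lambda|\tag{11}
$$
for all $t_0$, all connected $\Lambda$ with $|\Lambda|\ge\ell$, and all admissible $\mathcal B\subseteq\mathcal C\subseteq\Lambda$.

*Step 2: each excursion costs energy.* Assume (11), and suppose that $\Gamma$ violates the lemma. Let $\mathcal C$ be the smallest set that contains the bad cells of $\Gamma$ and has the following closure property. If $(a,j)\in\mathcal C$, then every bad cell $(b,j')$ with $b\sim a$ and $j-2\le j'\le j$ is in $\mathcal C$.

Let $\mathcal C_j$ consist of the cells of $\mathcal C$ with index at least $j$, and put $n_j=|\mathcal C_j|$. The closure never increases the index, so $\Gamma\cup\mathcal C_j$ is connected.

Choose $\mathcal B$ by going through $\mathcal C$ in decreasing order of index, taking $(a,j)$ unless $(a,j+1)$ was taken. Then $\mathcal B$ contains at least half of every $\mathcal C_j$.

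Put $\mathcal E_t=\|\mathcal S_{\rho_t^+}(u_t)\|_{R_t}^2$. Let $t\ge2$, and suppose $b\sim a$ with $a\in R_t$ and $b\notin R_{t-1}$. The closure property gives $|u_{t-1,b}|\le2r=\rho^+_{t-1,b}$. So on the neighbors of $R_t$, the vector $\mathcal S_{\rho^+_{t-1}}(u_{t-1})$ agrees with its restriction to $R_{t-1}$. Lemma 5, followed by Lemma 3 for this restriction, gives
$$
\|\mathcal S_{\rho_t}(v_t)\|_{R_t}^2\le(1-g)^2\mathcal E_{t-1}.
$$

Every cell of $\mathcal B$ is bad. Raising its threshold from $r$ to $2r$ at time $t^*$ therefore lowers the squared norm by at least $r^2$. Summing over time, for $t_0\in T_j$ we get
$$
Y_{t_0}\ge\frac{r^2}2n_{j+1}+g\sum_{t=t_0}^{T-1}\mathcal E_t-\mathcal E_{t_0}.\tag{12}
$$

*Step 3: the initial state cannot supply this energy.* Let $j\le\ell$, so that $n_{j+1}>\beta|\Gamma|$. Suppose $n_j\le2n_{j+1}$.

For $t_0\in T_j$, the quantity $Y_{t_0}$ involves only cells of index at least $j$. Apply (11) with $\Lambda=\Gamma\cup\mathcal C_j$, which has at most $3n_{j+1}/\beta$ cells. This gives $Y_{t_0}\le r^2n_{j+1}/4$. By (12),
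$$
\mathcal E_{t_0}\ge V_{t_0}:=\frac{r^2}4+g\sum_{t=t_0}^{T-1}\mathcal E_t .
$$
Hence $V_{t_0+1}\le(1-g)V_{t_0}$ throughout $T_j$.

Each of the first $\ell$ windows thus halves either $n_j$ or $V_t$. Both sequences are nonincreasing. In this range, $1\le n_j\le p^2$. Also $1/p\le V_t\le p^2$, because $\mathcal E_t\le8n/\epsilon\le p$. It follows that $\ell\le5\log_2p<8\log p$, a contradiction. ∎

#### A.5.2 The Coupling

Run two block chains from arbitrary states, independently until time $2\ell L$. Let $\Delta_t\in\mathbb Z^{2n}$ be the blockwise difference of their numbers of $+1$ spins. By (5), under any Markovian coupling,
$$
\mu_t:=\mathbb E_{t-1}\Delta_t=DW\Delta_{t-1}.
$$

Fix $q_0\ge2$ with $2^{1/q_0}\le1+\eta/8$. For the two block entries at a vertex, let $\nu$ denote their $l_{q_0}$ norm. Define the cost
$$
f(z)=z+2\min(z,M),\qquad M=2q_0/g .
$$
Its slopes lie in $[1,3]$.

**The noise.** We couple each update, independently over blocks, so that
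$$
\mathbb E_{t-1}f(\nu(\Delta_{t,a}))\le(1+g/2)f(\nu(\mu_{t,a})).\tag{13}
$$
We drop the indices $t,a$ and distinguish two cases.

*Case $\nu(\mu)\ge M$.* Use a common uniform variable for corresponding spins. Then $\mathrm{Var}\,\Delta_\pm\le|\mu_\pm|\le\nu(\mu)$. The standard smoothness inequality for $l_{q_0}$ states that $\nu(\mu+Z)^2$ exceeds its linearization at $\mu$ by at most $(q_0-1)\nu(Z)^2$. Thus
$$
\mathbb E\nu(\Delta)^2\le\nu(\mu)^2+2q_0\nu(\mu).
$$
So $\mathbb Ef(\nu(\Delta))\le f(\nu(\mu))+q_0$, which implies (13).

*Case $\nu(\mu)<M$.* Couple each pair of binomials maximally. Their likelihood ratio is monotone, so their difference has a fixed sign and $\mathbb E|\Delta_\pm|=|\mu_\pm|$. All local fields have magnitude at most 2, so Pinsker's inequality gives $\Pr(\Delta\ne0)\le C\nu(\mu)/\sqrt N$. Since $M/\sqrt N=O(K^{-1/2})$,
$$
\mathbb Ef(\nu(\Delta))\le2\nu(\mu)+\frac{CM}{\sqrt N}\nu(\mu)\le3\nu(\mu)=f(\nu(\mu)).
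$$

**The drift.** Call $(a,t)$ *irregular* if, in either chain, $|u_{t-1,b}|>2r$ for some $b\sim a$. Let $i_{a,t}$ be the indicator of this event. At a regular point, the block entries of $v_t$ have magnitude at most $8r$ in both chains. So by (5), both blocks at $a$ satisfy
$$
D_k\le\min\{1,\ 1-\epsilon+16\epsilon r+\epsilon i_{a,t}\}.
$$

Write $\Delta_{t-1}=(x,y)$, $\nu_a=\nu(x_a,y_a)$ and $f_a=f(\nu_a)$. We have $\nu_a\ge|x_a|+|y_a|$ and $\nu(x_a,0)=2^{1/q_0}|x_a|$. Convexity gives
$$
\nu(x_a,(1-\epsilon)y_a)\le(1+g)\nu_a-\epsilon|y_a| .
$$
As $\nu$ is even and convex in $y_a$, it follows that
$$
\nu((W\Delta_{t-1})_a)\le\omega\big[(1+g)\nu_a-\epsilon|y_a|\big]+2\epsilon\gamma\sum_b|S_{ab}||y_b| .
$$
For small $r$, $(1-\epsilon+16\epsilon r)\omega(1+g)\le1-4g$. Hence
$$
\nu(\mu_{t,a})\le(1-4g+2\epsilon i_{a,t})\nu_a-\frac\epsilon2|y_a|+2\epsilon\gamma\sum_b|S_{ab}||y_b| .
$$
The slope bounds on $f$ now give
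$$
f(\nu(\mu_{t,a}))\le e^{7\epsilon i_{a,t}}\Big[(1-g)f_a-\frac\epsilon2|y_a|\Big]+6\epsilon\gamma\sum_b|S_{ab}||y_b|.\tag{14}
$$
Here we used that the bracket is at least $6f_a/7$.

**Discounting irregular points.** Put $\pi_a(2\ell L)=0$ and
$$
\pi_a(t)=7\epsilon i_{a,t}+\max\Big\{\pi_a(t-1),\ \max_{b\sim a}\pi_b(t-1)-1\Big\}.
$$
This is determined by the history up to time $t-1$. Define
$$
Z_t=\sum_ae^{-\pi_a(t)}f(\nu(\Delta_{t,a})).
$$

Multiply (14) by $e^{-\pi_a(t)}$ and sum over $a$. The absolute column sums of $S$ are at most one, and $6e\gamma\le1/2$. So the negative terms absorb the cross terms. With (13), we obtain
$$
\mathbb E_{t-1}Z_t\le(1+g/2)(1-g)Z_{t-1}\le(1-g/2)Z_{t-1}.
$$
Since $Z_{2\ell L}\le2p$, it follows that $\mathbb EZ_T\le2pe^{-\ell/2}$.

The number $\pi_a(T)$ is a maximum over paths $(a_t)$ that end at $a$ and satisfy $a_t\sim a_{t-1}$. A path gains $7\epsilon$ at each irregular point and loses one at each change of vertex.

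During the last $\ell$ windows, a path with $k$ changes visits a connected set of between $\ell$ and $\ell+k$ cells. The cell of an irregular point is equal or adjacent to a bad cell of one of the chains. Apply Lemma 6, for both chains, to the visited cells together with their neighbors. With probability at least $1-2/p$, every such path has at most $C\beta L(\ell+k)$ irregular points, where $C$ does not depend on $\beta$.

Since $\epsilon L\le16/\eta$, we can fix $\beta$ so that every path has score at most $(\ell+k)/4-k\le\ell/4$. On this event, $\Delta_T\ne0$ implies $Z_T\ge e^{-\ell/4}$. Therefore
$$
\Pr(\Delta_T\ne0)\le2/p+2pe^{-\ell/4}\le4/p .
$$

Once the block counts agree, all later layers can be sampled identically. Allowing for rounding, the laws from any two initial states are thus within $5/p$ in total variation after $\tau_0=O(\log p/\epsilon)$ sweeps. By submultiplicativity, the distance to $\mathrm P_\theta$ after $\tau$ sweeps is at most
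$$
(5/p)^{\lfloor\tau/\tau_0\rfloor}\le pe^{-c\epsilon\tau}.\qquad∎
$$

### A.6 Proof of Theorem 3

**(a)** Put $\tau_1=1+\lceil\tau^*(4p+\log(4\sqrt m/\zeta))\rceil$. Theorem 1 gives $\mathrm{err}(\tau)\le\zeta/4$ for all $\tau\ge\tau_1$. This proves the claim about sweeps, and for such $\tau$ the estimate zero suffices.

For $\tau<\tau_1$, average $\psi$ over $O(m/\zeta^2)$ independent chains at times $\tau$ and $\tau_1$. By Chebyshev's inequality, both averages are within $\zeta/4$ of their means with probability at least $0.9$. The distance between them is then within $\zeta$ of $\mathrm{err}(\tau)$.

**(b)** Given an $n$-vertex instance $G$, take the least $p$ with $p\,\epsilon(p)^2\ge2C_0n$. Since $\epsilon$ is nonincreasing and at most one, $p\epsilon^2\le2C_0n+1$. By assumption, $\log p=o(p\epsilon^2)=o(n)$. So Theorem 2 applies for large $n$, and finding $p$ and building the network takes time $e^{o(n)}$.

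Run the informative bound on $(\theta,\tilde{\mathbf x}_0,\tau(p))$. If $\alpha(G)\le\alpha_0n$, then (1) holds, so the output is below $c_0\sqrt{m\epsilon}$ with probability at least $2/3$. If $\alpha(G)\ge\alpha_1n$, then by Theorem 2(b) the output is at least $c_0\sqrt{m\epsilon}$ with probability at least $2/3$. A running time of $e^{o(p\epsilon^2)}=e^{o(n)}$ would therefore contradict Gap-ETH.

**(c)** In this range, the same reduction has $p=\mathrm{poly}(n)$. A polynomial-time informative bound would thus solve an NP-hard problem in randomized polynomial time. ∎
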